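\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ex}{Example}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\tX}{\widetilde{X}}

\title{The distribution of the overlapping function\\
for mixing processes of positive entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_n$ be the size of the largest self-overlap of the first $n$ letters of a
stationary process over a finite or countable alphabet. Its limiting
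distribution was known for independent letters and for a class of
$\beta$-mixing processes with complete grammar. We prove that $S_n$ is tight for
every ergodic process of positive entropy. If the process is also mixing in the
sense of ergodic theory, $S_n$ converges in total variation to an explicit law.
No mixing coefficient and no condition on the grammar is needed. Conversely, an
ergodic process of positive entropy is mixing if convergence holds for all its
invertible block recodings, and there are mixing processes of zero entropy for
which $S_n$ diverges. For non-constant processes with
$\beta(n)=O(n^{-\lambda})$, $\lambda>0$, we obtain the rate $O(n^{-\lambda})$
and show that it is optimal.
\end{abstract}
\noindent{\bf Running head} Overlaps in processes of positive entropy\\
{\bf Subject class} 60G10, 60F05, 37A25, 37A35, 60C05

\section{Introduction}

Take a string of length $n$ over a finite or countable alphabet $\C$. An
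\emph{overlap} of the string is a non-empty proper prefix that is also a suffix.
The \emph{overlapping function} $S_n$ is the size of the largest overlap, or zero
when there is none. We study the law of $S_n$ when the string consists of the
first $n$ letters of a stationary process.

The difference $n-S_n$ is the least period of the string. When the process has
\emph{complete grammar}, that is, when every string has positive probability,
this is also the shortest time in which the string can reappear. For this reason
overlaps govern the clustering of occurrences in Poincar\'e recurrence, and they
enter the parameters of the exponential approximations for hitting and return
times. See \cite{AAG} for a review.

The first order behavior of $S_n$ is known in great generality. Saussol,
Troubetzkoy and Vaienti \cite{STV} and Afraimovich, Chazottes and Saussol
\cite{ACS} showed that $S_n/n\to0$ almost surely for ergodic processes of
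positive entropy. Over a finite alphabet, the recurrence theorem of Ornstein and
Weiss \cite{OW} gives $S_n=O(\log n)$ almost surely under the same hypotheses.
Large deviations have been obtained under mixing conditions, for instance in
\cite{HV}.

Results on the distribution have needed much more. Nielsen \cite{Ni} found the
limiting proportion of strings without overlaps. Abadi and Lambert
\cite[Theorem 3.1]{AL} treated independent letters with a common law
$(p_c)_{c\in\C}$. They proved that
\begin{equation}\label{old}
\lim_{n\to\infty}\P(S_n\ge k)=m_2^k+a_k ,\qquad
\lim_{n\to\infty}\P(S_n=k)=m_2^k-b_k ,
\end{equation}
where $m_2=\sum_c p_c^2$ and $a_k,b_k$ are explicit series. The uniform case was
also studied by Holub and Shallit \cite{HS}. The most general result we know is
due to Abadi, Gallo and Rada-Mora \cite{AGR}. They approximate the law of $S_n$
for $\beta$-mixing processes with complete grammar, and prove that it has a limit
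under further conditions on the coefficients $\beta(n)$. They also show that
ergodicity does not guarantee a limit. The same limit law appears in the overlap
of two independent sequences, as observed in \cite{AL2}.

Our main result is that $S_n$ is tight under the hypotheses of the first order
theorems, namely ergodicity and positive entropy. If the process is also mixing,
then (\ref{old}) holds, with $m_2^k$ replaced by $\sum_{w\in\C^k}\P(w)^2$ and
with the corresponding series $a_k,b_k$. Here mixing means only that
$\P(A\cap\sigma^{-n}B)\to\P(A)\P(B)$ for fixed events $A,B$, where $\sigma$ is
the shift. This covers all non-constant $\alpha$-mixing processes, at any rate,
and all non-constant stationary codings of an independent sequence. It also
covers processes that are not isomorphic to a Bernoulli shift. Without mixing,
we still find the limiting frequencies of the values of $S_n$ along almost every
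realization.

We complete this in three ways. First, we give error bounds in terms of the
coefficients $\alpha(n)$ and $\beta(n)$, with no summability condition, and we
find the optimal rate under a polynomial bound on $\beta(n)$. Second, we extend
tightness and convergence to the shortest possible return time, assuming one
synchronizing string in place of complete grammar. Third, we show that neither
hypothesis of the limit theorem can be dropped. In fact, among ergodic processes
of positive entropy, mixing is equivalent to convergence for all invertible block
recodings.

The difficulty is to exclude overlaps of all sizes between $k$ and $n$,
uniformly in $n$. Positive entropy gives no summable bound for their
probabilities. However, every overlap ends at time $n$, and makes the last
letters a function of the earlier ones. We therefore apply the maximal ergodic
inequality backwards from time $n$. This removes one small event that serves for
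all sizes at once. Outside it, the probability of an overlap decays exponentially
in its size.

Some ingredients are borrowed. Bounding a repetition by a conditional
probability is an idea of Kontoyiannis \cite{Ko} for recurrence times; see also
D\k{e}bowski \cite{De}. Discarding the middle of the string, and classifying
strings by a smallest overlap, are used for independent letters in \cite{Ni,AL}.

Section 2 fixes the notation, and Section 3 states the limit theorems and gives
examples. Section 4 contains the tail inequality and the other tools, and
Section 5 the proofs. Section 6 treats the failure of convergence.

\section{Notation and definitions}

Let $\P$ be a probability on $\C^{\Z}$ that is invariant under the left shift
$\sigma$. Let $X=(X_i)_{i\in\Z}$ be the coordinate process and $\tX$ an
independent copy of it. We write $X_i^j=(X_i,\dots,X_j)$, and $\F_t$ is the
$\sigma$-field generated by $X_{-\infty}^t$. For a string $w$ of length $|w|=j$
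we put $\P(w)=\P(X_1^j=w)$. Thus $\P(X_1^j)$ is a random variable. The string is
\emph{admissible} if $\P(w)>0$. The process is \emph{non-constant} if at least
two letters are admissible.

Over a finite alphabet, the entropy of $X$ is the conditional entropy of $X_1$
given $\F_0$. In general it is the supremum of the entropies of the processes
$(\phi(X_i))_{i\in\Z}$, over all maps $\phi$ from $\C$ to a finite set. This is
the Kolmogorov--Sinai entropy of $\sigma$, and it may be infinite.

We put $\tv(U,V)=\sup_E|\P(U\in E)-\P(V\in E)|$. For $g\ge1$ the mixing
coefficients are
\begin{align*}
\alpha(g)&=\sup\{|\P(A\cap B)-\P(A)\P(B)| : A\in\F_0,\ B\text{ determined by }
X_g^\infty\},\\
\beta(g)&=\tv\big((X_{-\infty}^0,X_g^\infty),(X_{-\infty}^0,\tX_g^\infty)\big).
\end{align*}
Both are non-increasing, and $\alpha\le\beta$. The process is $\alpha$-mixing or
$\beta$-mixing if the corresponding coefficient tends to zero. The word
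\emph{mixing} alone always has the weaker meaning given in the introduction. We
refer to \cite{Br} for these notions.

\begin{defn}
For $w=w_1^n$ let $O(w)=\{1\le j<n : w_1^j=w_{n-j+1}^n\}$ and $s(w)=\sup O(w)$,
with $\sup\emptyset=0$. We put
\[
O_n=O(X_1^n),\qquad S_n=s(X_1^n).
\]
We write $S_n(Y)$ for the same variable built from another process $Y$.
\end{defn}

In the limit, the two ends of the string will come from independent realizations.

\begin{defn}
We put
\[
O_\infty=\{j\ge1 : X_1^j=\tX_{-j+1}^0\},\qquad S_\infty=\sup O_\infty ,
\]
and
\[
\delta(k)=\sup_{1\le n\le\infty}\P(S_n\ge k).
\]
The value $n=\infty$ is included in the supremum.
\end{defn}

Finally, for $k\ge0$ let
\[
Z_k=\sum_{|w|=k}\P(w)^2,\qquad
a_k=\sum_{\substack{|w|>k\\ s(w)<k}}\P(w)^2,\qquad
b_k=\sum_{\substack{|w|>k\\ s(w)=k}}\P(w)^2 ,
\]
with $Z_0=1$.

\section{Results}

We begin with the main theorem.

\begin{teo}\label{main}
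Let $X$ be a stationary ergodic process of positive entropy over a finite or
countable alphabet.
\begin{itemize}
\item[a)] One has $\delta(k)\to0$ as $k\to\infty$. That is, $(S_n)$ is tight and
$S_\infty$ is almost surely finite.
\item[b)] If $X$ is mixing, then $\tv(O_n,O_\infty)\to0$. In particular
$\tv(S_n,S_\infty)\to0$, and for every $k\ge0$
\[
\lim_{n\to\infty}\P(S_n\ge k)=Z_k+a_k,\qquad
\lim_{n\to\infty}\P(S_n=k)=Z_k-b_k .
\]
\item[c)] Whether or not $X$ is mixing, almost surely, for every $k\ge1$,
\[
\lim_{N\to\infty}\frac{\#\{n\le N : S_n\ge k\}}{N}
=\sum_{j\ge k}\one\{S_j<k\}\,\P(X_1^j),
\]
and the two limits displayed in b) hold in the Ces\`aro sense.
\end{itemize}
\end{teo}

For two large classes the hypotheses hold automatically.

\begin{cor}\label{classes}
All the conclusions of Theorem \ref{main} hold for a non-constant stationary
process that is $\alpha$-mixing. They also hold for a non-constant process of the
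form $X_i=f((\zeta_{i+t})_{t\in\Z})$, where the $\zeta_t$ are independent and
identically distributed and $f$ is any measurable function with values in $\C$.
\end{cor}

We turn to the speed of convergence.

\begin{teo}\label{rates}
Let $X$ be stationary and non-constant. Choose a letter whose probability $p$
lies in $(0,1/2]$.
\begin{itemize}
\item[a)] For all integers $1\le g\le k$,
\[
\delta(k)\le\frac8p\,\alpha(g)+\frac{4g}{p}\,e^{-p\lfloor k/g\rfloor/4}.
\]
\item[b)] For all $m\ge1$ and $n>2m$,
\begin{align*}
\sup_k|\P(S_n\ge k)-\P(S_\infty\ge k)|&\le4m\,\alpha(n-2m)+\delta(m),\\
\tv(O_n,O_\infty)&\le\beta(n-2m)+2\delta(m).
\end{align*}
\item[c)] If $\beta(n)=O(n^{-\lambda})$ for some $\lambda>0$, then
\[
\delta(k)=O(k^{-\lambda}),\qquad
\tv(O_n,O_\infty)=O(n^{-\lambda}),\qquad
\P(S_\infty\ge k)=O(k^{-2\lambda}).
\]
\end{itemize}
\end{teo}

Items a) and b) give a rate however slowly the coefficients decay. For example,
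fix $A>0$ and take $m=\lfloor n/3\rfloor$ and $g=\lfloor cn/\log n\rfloor$, with
$c=c(p,A)$ small. Then $\tv(O_n,O_\infty)=O(\beta(g)+n^{-A})$. Item c) removes
the logarithm in the polynomial case, and its three bounds are optimal.

\begin{prop}\label{sharp}
For every $\lambda>0$ there are a non-constant stationary binary process with
$\beta(n)=O(n^{-\lambda})$ and a constant $c>0$ such that, for all large $k$
and $n$,
\[
\delta(k)\ge ck^{-\lambda},\qquad
\tv(S_n,S_\infty)\ge cn^{-\lambda},\qquad
\P(S_\infty\ge k)\ge ck^{-2\lambda}.
\]
\end{prop}

Our last limit theorem concerns the shortest possible return time of an
admissible $n$-string $w$, namely
\[
\tau(w)=\min\{t\ge1 : \P(X_1^n=w,\ X_{t+1}^{t+n}=w)>0\}.
\]
Put $D_n=n-\tau(X_1^n)$. With complete grammar $D_n=S_n$. In general
$D_n\le S_n$, and $D_n$ may be negative. An admissible string $v$ is
\emph{synchronizing} if $uvw$ is admissible whenever $uv$ and $vw$ are. Such a
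string exists under complete grammar, for Markov chains of any finite order, and
whenever the support of $\P$ is a subshift of finite type.

\begin{teo}\label{dyn}
Let $X$ be a stationary ergodic process of positive entropy that has a
synchronizing string. Then $(D_n)$ is tight in $\Z$. If $X$ is also mixing, then
$D_n$ converges in total variation to the integer-valued variable $D_\infty$
defined in (\ref{Dinf}).
\end{teo}

\subsection{Examples}

\begin{ex}[Independent letters]
Here $Z_k=m_2^k$ and $\P(w)^2=\P(ww)$. The series $a_k$ and $b_k$ are then those
of \cite{AL}, and Theorem \ref{main}b) gives (\ref{old}). For this case
\cite{AL} also gives an exponential rate, which we do not improve.
\end{ex}

\begin{ex}[Markov chains]
Take an irreducible aperiodic chain on at least two states, with transition
matrix $Q$ and stationary probability $\mu$. It is $\beta$-mixing \cite{Br}, and
each letter is synchronizing. So both $S_n$ and $D_n$ converge, with no condition
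on the zeros of $Q$ or on the speed of mixing. The first term in the limit law of
$S_n$ is
\[
Z_k=\sum_{x_1,\dots,x_k}\mu(x_1)^2Q(x_1,x_2)^2\cdots Q(x_{k-1},x_k)^2 .
\]
\end{ex}

\begin{ex}[Long memory]
Let the $\zeta_t$ be independent standard Gaussian variables, and let $X_i$ be
the sign of $\sum_t c_t\zeta_{i+t}$. Corollary \ref{classes} applies whenever
$0<\sum_t c_t^2<\infty$.
\end{ex}

\begin{ex}[Random walk in random scenery]
Color $\Z$ by fair coin tosses. Let $X_i$ record the $i$-th step of an
independent simple random walk and the color it sees. The shift is a
$K$-automorphism but is not Bernoulli \cite{Ka}. Hence $X$ is not $\beta$-mixing
\cite{FO}. Theorem \ref{main} applies in full, since $K$-automorphisms are mixing
and have positive entropy.
\end{ex}

\section{Tools for the proofs}

In this section $X$ is any stationary process. We first compute the law of
$S_\infty$.

\begin{lem}\label{first}
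For integers $1\le k\le m$ and for $m<n\le\infty$,
\begin{equation}\label{decomp}
\one\{O_n\cap[k,m]\ne\emptyset\}=\sum_{j=k}^m\one\{S_j<k\}\,\one\{j\in O_n\}.
\end{equation}
Moreover $\P(S_\infty\ge k)=Z_k+a_k$ and $\P(S_\infty=k)=Z_k-b_k$ for all
$k\ge0$.
\end{lem}

\begin{proof}
If $j\in O_n$, then $O_n\cap[1,j-1]=O_j$. So such a $j\ge k$ is the smallest
element of $O_n\cap[k,\infty)$ exactly when $S_j<k$. This is (\ref{decomp}). Take
$n=\infty$, take expectations and let $m\to\infty$. For $k\ge1$ we get
\begin{equation}\label{law}
\P(S_\infty\ge k)=\sum_{|w|\ge k,\ s(w)<k}\P(w)^2=Z_k+a_k ,
\end{equation}
because $s(w)<k$ whenever $|w|=k$. Also $Z_0+a_0=1$. For every $k\ge0$, the
middle expression of (\ref{law}) at $k+1$ equals $a_k+b_k$. Subtracting gives the
last formula.
\end{proof}

Small overlaps depend only on the two ends of the string. For $n>m$ put
\[
\kappa_{n,m}=\tv\big((X_1^m,X_{n-m+1}^n),(X_1^m,\tX_{-m+1}^0)\big).
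\]

\begin{lem}\label{ends}
For $n>m$ one has $\tv(O_n\cap[1,m],O_\infty\cap[1,m])\le\kappa_{n,m}$ and
\[
\tv(O_n,O_\infty)\le\kappa_{n,m}+2\delta(m).
\]
If $X$ is mixing, then $\kappa_{n,m}\to0$ as $n\to\infty$, for each $m$.
\end{lem}

\begin{proof}
The two truncated sets are obtained by applying the same function to the two
pairs in $\kappa_{n,m}$. Each truncation changes the set with probability at most
$\delta(m)$. Under mixing, the law of the first pair converges pointwise to that
of the second on the countable set $\C^m\times\C^m$. By Scheff\'e's lemma it
converges in total variation.
\end{proof}

The next two lemmas control the large overlaps. Fix an integer $g\ge1$ and
$\theta\in(0,1)$. Let $q_g(w\mid X_{-\infty}^0)$, $w\in\C^g$, be a regular
conditional distribution of $X_1^g$ given $\F_0$. For $t\in\Z$ define
\[
\pi_{g,t}=q_g(X_{t-g+1}^t\mid X_{-\infty}^{t-g}),\qquad
\xi_t=\one\{\pi_{g,t}\le\theta\},\qquad
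\gamma(g,\theta)=\P(\pi_{g,0}>\theta).
\]
So $\xi_t=1$ says that the block of length $g$ ending at $t$ was unlikely given
its past. The sequence $(\xi_t)$ is stationary and $\xi_t$ is $\F_t$-measurable.
Let
\[
G_n=\Big\{\sum_{i=0}^{r-1}\xi_{n-ig}\ge\frac r2\ \text{ for all }r\ge1\Big\}
\in\F_n ,\qquad e_j=\theta^{\lfloor j/g\rfloor/2}.
\]

\begin{lem}\label{guess}
For every $n\in\Z$ one has $\P(G_n^c)\le2\gamma(g,\theta)$. If $j\ge g$ and $W$
is an $\F_{n-j}$-measurable random string of length $j$, then
\[
\P\big(\{X_{n-j+1}^n=W\}\cap G_n\mid\F_{n-j}\big)\le e_j .
\]
\end{lem}

\begin{proof}
For a stationary sequence of non-negative variables $U_i$, the maximal ergodic
inequality states that $\P(\sup_r r^{-1}\sum_{i=0}^{r-1}U_i>c)\le\E U_0/c$. The
first claim is the case $U_i=1-\xi_{n-ig}$ and $c=1/2$.

Put $r=\lfloor j/g\rfloor$ and $t_i=n-ig$. Index the letters of $W$ by
$n-j+1,\dots,n$. For $0\le i<r$, let $W^{(i)}$ be the part of $W$ with indices in
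$(t_{i+1},t_i]$, and let
\[
M_i=\one\{X_{t_{i+1}+1}^{t_i}=W^{(i)}\}\,\theta^{-\xi_{t_i}} .
\]
Since $t_{i+1}\ge n-j$, the string $W^{(i)}$ is $\F_{t_{i+1}}$-measurable. With
$Q_i=q_g(W^{(i)}\mid X_{-\infty}^{t_{i+1}})$ we therefore have
\[
\E(M_i\mid\F_{t_{i+1}})=Q_i\,\theta^{-\one\{Q_i\le\theta\}}\le1 .
\]
Each $M_i$ is $\F_{t_i}$-measurable. Conditioning successively on
$\F_{t_1},\dots,\F_{t_r}$ gives $\E(M_0\cdots M_{r-1}\mid\F_{n-j})\le1$. On the
event in the statement, this product is at least $\theta^{-r/2}=1/e_j$. Markov's
inequality finishes the proof.
\end{proof}

\begin{lem}[Tail inequality]\label{tail}
For $k\ge g$ put
\[
\varepsilon(k,g,\theta)=2\gamma(g,\theta)
+\frac{g\,\theta^{\lfloor k/g\rfloor/2}}{1-\sqrt\theta}.
\]
\begin{itemize}
\item[a)] One has $\delta(k)\le\varepsilon(k,g,\theta)$.
\item[b)] If $X$ is ergodic, then almost surely
\[
\limsup_{N\to\infty}\frac{\#\{n\le N : S_n\ge k\}}{N}\le\varepsilon(k,g,\theta).
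\]
\end{itemize}
\end{lem}

\begin{proof}
The sum $\sum_{j\ge k}e_j$ is at most the second term of $\varepsilon$, because
$\lfloor j/g\rfloor$ takes each value at most $g$ times.

a) Let $k\le j<n<\infty$. If $j\in O_n$, then $X_1^n$ has period $n-j$. Hence
$X_{n-j+1}^n$ equals the string $W$ formed by the first $j$ letters of the
periodic sequence $X_1^{n-j}X_1^{n-j}\cdots$. This $W$ is
$\F_{n-j}$-measurable, even when $j>n/2$. By Lemma \ref{guess},
\begin{equation}\label{cond}
\P\big(\{j\in O_n\}\cap G_n\mid\F_{n-j}\big)\le e_j .
\end{equation}
Therefore
$\P(S_n\ge k)\le\P(G_n^c)+\sum_{j\ge k}e_j\le\varepsilon(k,g,\theta)$. For
$S_\infty$, condition on $X$ and apply Lemma \ref{guess} to $\tX$ at time $0$,
with the fixed strings $W=X_1^j$. The same bound follows.

b) For $t\ge1$ and $j\ge k$, let $I_{t,j}$ be the indicator of
$\{j\in O_{t+j}\}\cap G_{t+j}$. Then
\[
\#\{n\le N : S_n\ge k\}\le\sum_{n=1}^N\one_{G_n^c}+H_N,
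\qquad H_N=\sum_{t=1}^N\sum_{j\ge k}I_{t,j}.
\]
By the ergodic theorem, the first sum divided by $N$ tends to
$\P(G_0^c)\le2\gamma(g,\theta)$.

Put $\Delta_{t,j}=I_{t,j}-\E(I_{t,j}\mid\F_t)$. By (\ref{cond}) we have
$\E(I_{t,j}\mid\F_t)\le e_j$, and so $\E\Delta_{t,j}^2\le e_j$. The variable
$\Delta_{t,j}$ is $\F_{t+j}$-measurable, so it is orthogonal to $\Delta_{t',j}$
for $t'\ge t+j$. It follows that
\[
\Big\|\sum_{t=1}^N\Delta_{t,j}\Big\|_2\le\sqrt{2jNe_j}.
\]
Let $V_N=\sum_{j\ge k}|\sum_{t=1}^N\Delta_{t,j}|$. Since
$\sum_j\sqrt{je_j}<\infty$, we get $\|V_N\|_2=O(\sqrt N)$. Thus
$\sum_i\E(V_{i^2}/i^2)^2<\infty$, and $V_{i^2}/i^2\to0$ almost surely. Now
$H_N\le N\sum_{j\ge k}e_j+V_N$, and $H_N$ is non-decreasing in $N$. Comparing $N$
with the next square gives $\limsup H_N/N\le\sum_{j\ge k}e_j$ almost surely.
\end{proof}

The last tool is the usual blocking argument for $\beta$-mixing sequences. Put
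$\rho_\ell=\max_{|w|=\ell}\P(w)$.

\begin{lem}\label{list}
Let $r,d,\ell,g$ be positive integers with $r(d+\ell)\le g$. If $\Lambda$ is an
$\F_0$-measurable random subset of $\C^g$ with at most $M$ elements, then
\[
\P(X_1^g\in\Lambda)\le r\beta(d)+M\rho_\ell^{\,r}.
\]
\end{lem}

\begin{proof}
For $1\le i\le r$, let $B_i$ be the block of $X$ of length $\ell$ ending at
$i(d+\ell)$. Replacing $B_i$ by an independent copy changes the law of
$(X_{-\infty}^0,B_1,\dots,B_i)$ by at most $\beta(d)$ in total variation. By
induction, the law of $(X_{-\infty}^0,B_1,\dots,B_r)$ is within $r\beta(d)$ of
the product of its $r+1$ marginals. If $X_1^g\in\Lambda$, then $(B_1,\dots,B_r)$
takes one of at most $M$ values determined by $X_{-\infty}^0$. Under the product
law this has probability at most $M\rho_\ell^{\,r}$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{main}}

a) Choose a map $\phi$ from $\C$ to a finite set such that $Y=(\phi(X_i))$ has
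entropy $h>0$. This process is ergodic. Equal strings have equal images, so
$S_n\le S_n(Y)$ for all $n\le\infty$, where $S_\infty(Y)$ uses the image of
$\tX$.

Define $\pi$, $\gamma$ and $\varepsilon$ for the process $Y$. The chain rule and
the ergodic theorem give, almost surely,
\[
-\frac1k\log\pi_{k,0}=\frac1k\sum_{t=-k+1}^{0}(-\log\pi_{1,t})
\longrightarrow h .
\]
Hence $\gamma(k,e^{-kh/2})\to0$, and
\[
\varepsilon_k:=\varepsilon(k,k,e^{-kh/2})
=2\gamma(k,e^{-kh/2})+\frac{ke^{-kh/4}}{1-e^{-kh/4}}\longrightarrow0 .
\]
Lemma \ref{tail}a), applied to $Y$, gives $\delta(k)\le\varepsilon_k$.

b) By Lemma \ref{ends}, $\limsup_n\tv(O_n,O_\infty)\le2\delta(m)$ for every $m$.
Let $m\to\infty$ and use a). The values of the limits are given by
Lemma \ref{first}.

c) Almost surely, each of the countably many strings $w$ occurs in $X_1^\infty$
with frequency $\P(w)$. So, by (\ref{decomp}), for all $m\ge k$ the set of $n$
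with $O_n\cap[k,m]\ne\emptyset$ has density
\[
\sum_{j=k}^m\one\{S_j<k\}\,\P(X_1^j).
\]
This set is contained in $\{n:S_n\ge k\}$, and the difference is contained in
$\{n:S_n(Y)\ge m\}$. By Lemma \ref{tail}b), the last set almost surely has upper
density at most $\varepsilon_m$. Letting $m\to\infty$ proves the almost sure
limit. By (\ref{law}), its expectation is $Z_k+a_k$. The Ces\`aro limits follow
by bounded convergence and subtraction. \qed

\subsection{Proof of Corollary \ref{classes}}

We use the following classical facts \cite{RS}. The shift of a stationary process
with trivial past tail field is a $K$-automorphism. Such an automorphism is
mixing, and it has positive entropy with respect to every non-trivial finite
partition.

The past tail field is trivial for an $\alpha$-mixing process, and also for
$(\zeta_t)$. So in both cases $X$ is a factor of a $K$-automorphism, and it is
mixing. If $c$ is a letter with $0<\P(c)<1$, the process $(\one\{X_i=c\})$ has
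positive entropy, and hence so does $X$. \qed

\subsection{Proof of Theorem \ref{rates}}

a) Let $c$ be the chosen letter. Put $V=\P(X_g=c\mid\F_0)$ and $\theta=1-p/2$.
Suppose that some $w$ has $q_g(w\mid X_{-\infty}^0)>\theta$. Then $V>1-p/2$ if
$w$ ends with $c$, and $V<p/2$ otherwise. In both cases $|V-p|>p/2$, because
$p\le1/2$. Moreover
\[
\E|V-p|=2\big(\P(X_g=c,\ V>p)-p\,\P(V>p)\big)\le2\alpha(g).
\]
Markov's inequality gives $\gamma(g,\theta)\le4\alpha(g)/p$. Now apply
Lemma \ref{tail}a), using $1-\sqrt\theta\ge p/4$ and $\sqrt\theta\le e^{-p/4}$.

\medskip
b) The second bound follows from Lemma \ref{ends}, since
$\kappa_{n,m}\le\beta(n-2m)$. The first is immediate for $k=0$ and for $k>m$.
Let $1\le k\le j\le m$. Take independent fair signs $\epsilon_w$, $w\in\C^j$, and
put $f(w)=\epsilon_w\one\{s(w)<k\}$. The mean over the signs of
$\mathrm{Cov}(f(X_1^j),f(X_{n-j+1}^n))$ equals
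\[
\P(S_j<k,\ j\in O_n)-\P(S_j<k,\ j\in O_\infty).
\]
By Ibragimov's inequality \cite{Ib}, two functions bounded by one, of
$X_{-\infty}^0$ and of $X_g^\infty$ respectively, have covariance at most
$4\alpha(g)$ in absolute value. So the last display is at most $4\alpha(n-2m)$ in
absolute value. Summing over $j$ in (\ref{decomp}) gives
\[
|\P(O_n\cap[k,m]\ne\emptyset)-\P(O_\infty\cap[k,m]\ne\emptyset)|
\le4m\,\alpha(n-2m).
\]
Replacing $[k,m]$ by $[k,\infty)$ increases each probability by an amount in
$[0,\delta(m)]$. This proves the first bound.

\medskip
c) Apply Lemma \ref{list} to a single fixed string, with $\ell=1$,
$r=\lceil(\log g)^2\rceil$ and $d=\lfloor g/r\rfloor-1$, for large $g$. Since
$\rho_1<1$, we get
\[
\rho_g\le r\beta(d)+\rho_1^{\,r}=O(g^{-\lambda/2}).
\]
Now fix $A>0$ and an integer $r$ with $r\lambda/2\ge A+\lambda$. Apply the lemma
again, with $g=k$ and $\ell=d=\lfloor k/(2r)\rfloor$. Uniformly over the
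$\F_0$-measurable sets $\Lambda\subset\C^k$ with at most $k^A$ elements,
\begin{equation}\label{poly}
\P(X_1^k\in\Lambda)=O(k^{-\lambda}+k^{A-r\lambda/2})=O(k^{-\lambda}).
\end{equation}

Take $A=2\lambda+2$ and $\Lambda=\{w: q_k(w\mid X_{-\infty}^0)>k^{-A}\}$. Then
(\ref{poly}) says that $\gamma(k,k^{-A})=O(k^{-\lambda})$. By Lemma \ref{tail}a),
\[
\delta(k)\le\varepsilon(k,k,k^{-A})=O(k^{-\lambda}+k^{1-A/2})=O(k^{-\lambda}).
\]
Item b) with $m=\lfloor n/3\rfloor$ gives the bound on $\tv(O_n,O_\infty)$.

For the last bound, take $A=2\lambda+1$ and $\Lambda=\{u\in\C^k:\P(u)>k^{-A}\}$.
Suppose that $j\in O_\infty\cap[k,2k)$. If $\P(X_1^j)>k^{-A}$, then the prefix
$X_1^k$ and the suffix $\tX_{-k+1}^0$ of $X_1^j$ both lie in $\Lambda$. By
independence and (\ref{poly}),
\begin{align*}
\P(O_\infty\cap[k,2k)\ne\emptyset)
&\le\P(X_1^k\in\Lambda)^2+\sum_{j=k}^{2k-1}\
\sum_{\substack{|w|=j\\ \P(w)\le k^{-A}}}\P(w)^2\\
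&\le O(k^{-2\lambda})+k^{1-A}=O(k^{-2\lambda}).
\end{align*}
Summing this estimate over $k,2k,4k,\dots$ completes the proof. \qed

\subsection{Proof of Proposition \ref{sharp}}

Let $(L_t)_{t\in\Z}$ be independent non-negative integer variables with
$\P(L_t>m)=(m+2)^{-1-\lambda}$ for $m\ge0$. Put $X_i=0$ if $L_t>i-t$ for some
$t\le i$, and $X_i=1$ otherwise. This process is stationary. It is non-constant
because
\[
\P(X_0=1)=\prod_{m\ge0}\big(1-(m+2)^{-1-\lambda}\big)\in(0,1).
\]

Let $E_n$ be the event that $L_t>n-t$ for some $t\le0$. The number
$u_n=\sum_{m\ge n}(m+2)^{-1-\lambda}$ has exact order $n^{-\lambda}$, and
\[
1-e^{-u_n}\le\P(E_n)\le u_n .
\]
Outside $E_n$, the sequence $X_n^\infty$ agrees with the one obtained by using
only the indices $t\ge1$ in the definition. The latter sequence is independent of
$\F_0$. Substituting it for $X_n^\infty$ changes both the joint law and the
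product law in the definition of $\beta(n)$ by at most $u_n$. Hence
$\beta(n)\le2u_n$.

On $E_n$ we have $X_1^n=0^n$, so $\P(0^n)\ge c'n^{-\lambda}$ for some $c'>0$. It
follows that
\[
\delta(n-1)\ge\P(S_n\ge n-1)\ge c'n^{-\lambda},\qquad
\P(S_\infty\ge k)\ge\P(0^k)^2\ge(c')^2k^{-2\lambda}.
\]
Finally, by Theorem \ref{rates}c),
\[
\tv(S_n,S_\infty)\ge\P(S_n\ge n-1)-\P(S_\infty\ge n-1)
\ge c'n^{-\lambda}-O(n^{-2\lambda}).
\]
This proves the three bounds. \qed

\subsection{Proof of Theorem \ref{dyn}}

For admissible strings $u,w$, let $J(u,w)$ be the set of integers
$j\le\min(|u|,|w|)$ such that some admissible string of length $|u|+|w|-j$ begins
with $u$ and ends with $w$. Negative $j$ are allowed. By ergodicity, $J(u,w)$ is
not empty. By the definition of $\tau$, $D_n$ is the largest $j<n$ in
$J(X_1^n,X_1^n)$.

Let $v$ be synchronizing. Suppose that the suffix $u'$ of $u$ and the prefix $w'$
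of $w$ both have length $m$ and both contain $v$. We claim that
\begin{equation}\label{local}
J(u,w)\cap(-\infty,m]=J(u',w').
\end{equation}
The left side is contained in the right side, because substrings of admissible
strings are admissible. Conversely, write $u=u''u'$ and $w=w'w''$, and let $z$ be
an admissible string that begins with $u'$ and ends with $w'$. Synchronizing at
an occurrence of $v$ in $u'$ shows that $u''z$ is admissible. Synchronizing at an
occurrence in $w'$ then shows that $u''zw''$ is admissible. This proves
(\ref{local}).

Let $\eta_m$ be the probability that $X_1^m$ does not contain $v$. By ergodicity,
$\eta_m\to0$, and almost surely both $X_1^m$ and $\tX_{-m+1}^0$ contain $v$ for
all large $m$. The positive elements of $J(\tX_{-m+1}^0,X_1^m)$ belong to
$O_\infty$, which is finite by Theorem \ref{main}a). By (\ref{local}), the
sequence in
\begin{equation}\label{Dinf}
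D_\infty=\lim_{m\to\infty}\max J(\tX_{-m+1}^0,X_1^m)
\end{equation}
is constant as soon as $m\ge S_\infty$ and both blocks contain $v$. So $D_\infty$
is a well-defined integer. The same reasoning applies to $X_1^n$ for $n>m$. Thus
each of the equalities
\[
D_\infty=\max J(\tX_{-m+1}^0,X_1^m),\qquad D_n=\max J(X_{n-m+1}^n,X_1^m)
\]
fails with probability at most $2\eta_m+\delta(m)$, which tends to zero with $m$.

For fixed $m$, the pairs $(X_{n-m+1}^n,X_1^m)$ take values in a countable set and
their marginals do not depend on $n$. Hence any fixed integer-valued function of
them is tight, and it follows that $(D_n)$ is tight. Moreover
\[
\tv(D_n,D_\infty)\le\kappa_{n,m}+4\eta_m+2\delta(m).
\]
If $X$ is mixing, let $n\to\infty$ and then $m\to\infty$. \qed

\section{Non-convergence in distribution}

We now show that both hypotheses of Theorem \ref{main}b) are needed. That
ergodicity does not suffice was shown in \cite{AGR}. We prove that, in positive
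entropy, every failure of mixing can be detected by the overlapping function.

Call a process $Y$ an \emph{invertible block recoding} of $X$ if there are an
integer $r$ and maps $f,f'$ such that, almost surely,
$Y_i=f(X_{i-r}^{i+r})$ and $X_i=f'(Y_{i-r}^{i+r})$ for all $i$. If $X$ has a
finite alphabet, so does $Y$.

\begin{teo}\label{converse}
For a stationary ergodic process $X$ of positive entropy, the following are
equivalent.
\begin{itemize}
\item[a)] $X$ is mixing.
\item[b)] $S_n(Y)$ converges in distribution for every invertible block
recoding $Y$.
\item[c)] $\P(S_n(Y)=0)$ converges for every invertible block recoding $Y$.
\end{itemize}
\end{teo}

\begin{proof}
Invertible recodings preserve mixing and entropy. So a) implies b) by
Theorem \ref{main}, and clearly b) implies c). Assume that $X$ is not mixing. We
construct a recoding for which c) fails.

Write $c_n(A)=\P(A\cap\sigma^{-n}A)$. There is a cylinder $A$ for which $c_n(A)$
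has no limit, by the following argument of R\'enyi \cite{Re}. If the limit exists,
it equals $\P(A)^2$ by ergodicity. Then $F=\one_A-\P(A)$ satisfies
$\E[(F\circ\sigma^n)(F\circ\sigma^i)]\to0$ for every $i\in\Z$. The sequence
$F\circ\sigma^n$ is bounded in $L^2$ and lies in the closed span of the
$F\circ\sigma^i$, so it tends weakly to zero. If this happened for every cylinder,
$X$ would be mixing.

Fix such an $A$ and put $\eta=\limsup c_n(A)-\liminf c_n(A)>0$. Since $\P(A)<1$,
ergodicity gives $\P(\bigcap_{i\ge0}\sigma^{-i}A)=0$. Choose $K$ with
$\P(\bigcap_{i=0}^K\sigma^{-i}A)<\eta/8$, and let
\[
A'=A\setminus\bigcap_{i=0}^K\sigma^{-i}A .
\]
Then $0\le c_n(A)-c_n(A')\le\eta/4$. Hence the upper and lower limits of
$c_n(A')$ differ by at least $3\eta/4$.

By Theorem \ref{main}a), there is $L>K$ with $(K+1)\delta(L-K)\le\eta/4$. With a
new letter $*$, define
\[
Y_i=\begin{cases}*&\text{if }\sigma^iX\in A',\\
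X_i^{i+L}&\text{otherwise.}\end{cases}
\]
By the definition of $A'$, the process $Y$ never has $K+1$ consecutive stars. So
$X_i$ can be read from $Y_{i-K}^i$, and $Y$ is an invertible block recoding.

Let $n\ge2$. The event $Y_1=Y_n=*$ has probability $c_{n-1}(A')$ and implies
$S_n(Y)\ge1$. Suppose that this event fails and that $Y_1^n$ has an overlap of
size $j$. Since $Y_j=Y_n$, the string $Y_1^j$ contains a letter other than $*$.
Consider the indices of such letters in $[1,j]$. The first one, say $i$, is at
most $\min(j,K+1)$. The last one is at least $j-K$, and consecutive ones differ by
at most $K+1$. At each such index $t$, the equality $Y_t=Y_{t+n-j}$ means that
$X_t^{t+L}=X_{t+n-j}^{t+n-j+L}$. Together these give
\[
X_t=X_{t+n-j}\qquad\text{for all } i\le t\le j+L-K .
\]
Thus $X_i^{n+L-K}$ has an overlap of size $j+L-K-i+1>L-K$. There are at most
$K+1$ possible values of $i$, so by stationarity
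\[
0\le\P(S_n(Y)\ge1)-c_{n-1}(A')\le(K+1)\delta(L-K)\le\eta/4 .
\]
The upper and lower limits of $\P(S_n(Y)\ge1)$ therefore differ by at least
$\eta/2$.
\end{proof}

Without positive entropy, mixing does not even give tightness.

\begin{prop}
There is a non-constant mixing binary process of zero entropy for which
$S_n\to\infty$ in probability.
\end{prop}

\begin{proof}
Adams \cite{Ad} proved that the classical staircase transformation $T$ is mixing.
It is an invertible probability-preserving map of rank one, built by cutting and
stacking. The construction gives a sequence of Rokhlin towers whose heights tend
to infinity and whose measures tend to one. Each level of a tower is a union of
levels of every later tower. Fix a level $B$ with measure in $(0,1)$ and put
$X_i(\omega)=\one_B(T^i\omega)$. This process is mixing and non-constant.

Take a later tower, with levels numbered $1,\dots,H$. Let $w_u=1$ if level $u$
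lies in $B$, and $w_u=0$ otherwise. Let $X$ and $\tX$ come from independent points
$\omega$ and $\widetilde\omega$. Suppose that $T\omega$ is in level $u$ and
$\widetilde\omega$ is in level $v\ge u$. With $j=v-u+1$ we then have
\[
X_1^j=w_u^v=\tX_{-j+1}^0 .
\]
For fixed $k$, the probability that this happens with $j\ge k$ tends to $1/2$
along the sequence of towers. Hence $\P(S_\infty=\infty)\ge1/2$.

If $j\ge3$ belongs to $O_\infty$ for the pair $(X,\tX)$, then $j-2$ belongs to
$O_\infty$ for the pair $(\sigma X,\sigma^{-1}\tX)$. So $\sigma\times\sigma^{-1}$
maps the event $\{S_\infty=\infty\}$ into itself. This map is mixing, hence
ergodic, and the event has probability one. By Lemma \ref{ends}, for all
$m\ge k$,
\[
\liminf_{n\to\infty}\P(S_n\ge k)\ge\P(O_\infty\cap[k,m]\ne\emptyset).
\]
The right side tends to one as $m\to\infty$, so $S_n\to\infty$ in probability. By
Theorem \ref{main}a), the entropy is zero.
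\end{proof}

\end{document}
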